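# Deeper or Wider Past the Interpolation Threshold: Sobolev Training Has No Second Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and He compared deep and wide networks under Sobolev losses by means of upper bounds, and left the overparameterized case open. We study the error of *every* empirical minimizer over their hypothesis class. Let $N$ be the width, $L$ the depth and $M$ the sample size. Once $N^2L^2$ exceeds $M$ by a logarithmic factor, a minimizer of the $H^k$ loss effectively discards the labels of order $k$ and solves a convex problem for the remaining labels. If those labels carry noise, even of size about $M^{-1/d}$, every minimizer has $H^k$ error bounded below by a constant. Thus, in contrast with the $L^2$ loss, no choice among minimizers produces a second descent. In an explicit range below the threshold, every minimizer has error $N^2L^2/M$ up to logarithms, even when the labels of order $k$ are exact. These results give a deeper-or-wider comparison that rests on both upper and lower bounds. We also show that the overparameterized deep Ritz method, with exact data, converges to solutions of a Kantorovich-type problem instead of the Poisson equation.

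## 1 Introduction

Sobolev training (Czarnecki et al., 2017) fits a network to both the values and the derivatives of a target. Losses of this kind also underlie the deep Ritz method (E and Yu, 2018) and physics-informed neural networks, or PINNs (Raissi et al., 2019). Yang and He (2024) asked whether a budget of $W\asymp N^2L$ parameters is better spent on depth or on width under such a loss. With $M$ sample points, the two extremes are:

- **Wider networks (WeNNs):** $L\asymp\log M$.
- **Deeper networks (DeNNs):** $N\asymp\log M$.

For a target in $W^{n,\infty}$ and a loss of order $k$, put $s=n-k$ and $V=N^2L^2$. Their error bound is $V^{-2s/d}+V/M$, up to logarithms. Here $V$ is about $W$ for WeNNs and about $W^2$ for DeNNs, so the two bounds cross on the curve $M=W^{2+2s/d}$.

This leaves two questions. Is the architecture with the larger upper bound actually worse? And what happens when $V\ge M$, a regime that deep networks enter with only about $\sqrt M$ parameters?

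For the $L^2$ loss, the term $V/M$ can be misleading. The error often falls again past the interpolation threshold (Belkin, Hsu, Ma and Mandal, 2019). Interpolants can be minimax optimal (Belkin, Rakhlin and Tsybakov, 2019), and large ReLU classes contain both good and bad global minimizers (Mücke and Steinwart, 2019). One might therefore expect a suitable implicit bias to rescue overparameterized Sobolev training.

We show that none can, because for $k\ge1$ and noisy labels there are no good minimizers to select. Table 1 gives the resulting comparison.

| $W=M^\omega$ | WeNNs | DeNNs | Better choice |
|---|---|---|---|
| $0<\omega<\frac{d}{2d+2s}$ | $\gtrsim W^{-2s/d}$ for some target | $\lesssim W^{-4s/d}+W^2/M$ | deeper |
| $\frac{d}{2d+2s}<\omega\le\frac12$ | $\lesssim W^{-2s/d}+W/M$ | $\approx W^2/M$ | wider |
| $\frac12<\omega<1$ | $\lesssim W^{-2s/d}+W/M$ | $\ge c$ | wider |
| $\omega>1$ | $\ge c$ | $\ge c$ | neither converges |

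**Table 1.** Squared $H^k$ error of every minimizer, for $2\le s\le d$. The labels of order $k$ are exact and the others are noisy. The symbols $\lesssim,\gtrsim,\approx$ hide logarithms. The last two rows hold for all $s\ge1$ and $d\ge1$.

Our contributions, and their relation to earlier work, are as follows.

- **The overparameterized case.** We identify the convex problem that overparameterized Sobolev training solves, and prove that every minimizer is inconsistent in $H^k$. Known results on harmful overfitting in fixed dimension concern the value error of interpolants with nearly minimal norm (Rakhlin and Zhai, 2019; Karhadkar et al., 2026). Here no selection rule is assumed, and the values do converge. Work on overparameterized Sobolev losses has treated optimization (Cocola and Hand, 2020), random features in high dimension (Fisher et al., 2025), and upper bounds under weight-norm constraints (surveyed by Jiao et al., 2026).

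- **The underparameterized case.** We prove that every minimizer attains the sampling error $V/M$, in an explicit range of $V$. Kur and Rakhlin (2021) obtained lower bounds for least squares over convex classes by comparing the fit available near the target with the fit available in the whole class. We use that comparison for a nonconvex class and a norm involving derivatives.

- **Differential equations.** Overfitting and non-uniqueness are known for neural solvers (Rivera et al., 2022; Doumèche et al., 2025; Langer, 2026). We determine the limiting problem for the deep Ritz method, and the network size at which the limit changes. For PINNs with noisy measurements, we show that every overparameterized minimizer violates the equation.

### 1.1 Organization of the paper

Section 2 fixes notation. Section 3 states the results for supervised learning and sketches the proofs. Section 4 treats differential equations. Complete proofs are in the appendices.

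## 2 Preliminaries

### 2.1 Neural networks

**1.** Fix $d,k\ge1$ and let $\Omega=(0,1)^d$. Let $\mathcal{NN}(N,L)$ be the set of fully connected networks with $L$ hidden layers of $N$ units and arbitrary real weights.

**2.** For $k=1$ all units use the ReLU $t_+$. For $k\ge2$, the units in the last $6\log_2L$ layers may use $t_+$ or $t_+^2$, as in Yang and He (2024).

**3.** Following the same paper, the hypothesis class is
$$\mathcal F=\{\phi\in\mathcal{NN}(N,L):\|\phi\|_{k,\infty}\le B\},\qquad \|\phi\|_{k,\infty}=\max_{|\alpha|\le k}\|D^\alpha\phi\|_{L^\infty(\Omega)}.$$
We write $V=N^2L^2$. We always assume $N,L\ge C_0\log M$, for a sufficiently large constant $C_0$ depending on $d$, $k$ and the smoothness $n$ of the target.

**4.** A sample point may lie on a kink, so we fix a convention. We set $D^\alpha\phi(x)=\lim_{t_1\downarrow0}\cdots\lim_{t_d\downarrow0}D^\alpha\phi(x+t)$. Every polynomial has an eventually constant sign along this iterated limit, so the limit selects one polynomial piece of $\phi$. It equals the usual derivative wherever $\phi$ is $C^k$, and it obeys the bound $B$.

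### 2.2 Norms and asymptotic notation

We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm. For sample points $x_1,\dots,x_M$, put
$$\langle u,v\rangle_M=\frac1M\sum_{i}u(x_i)v(x_i),\qquad \|u\|_M^2=\langle u,u\rangle_M,\qquad h=M^{-1/d}.$$
The same notation applies to vectors in $\mathbb R^M$.

The symbol $a\asymp b$ means equality up to constants. The symbol $a\lesssim b$ means $a\le C(\log M)^Cb$, and $a\approx b$ means $a\lesssim b\lesssim a$. All statements are for sufficiently large $M$. "With high probability" means with probability tending to one as $M\to\infty$, uniformly over the permitted architectures and targets.

## 3 Generalization Error of Every Minimizer in $H^k$ Loss Functions

### 3.1 Notations in Sobolev training

We treat two losses. Each consists of a set $\mathcal A$ of lower-order derivatives and a top-order operator $\mathcal P$.

- **(S)** The full Sobolev loss: $k\ge1$, $\mathcal A=\{\alpha:|\alpha|<k\}$, $\mathcal P\phi=(D^\alpha\phi)_{|\alpha|=k}$, and $m=1$.
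- **($\Delta$)** The Laplacian loss: $k=2$, $\mathcal A=\{0\}$, $\mathcal P=\Delta$, and $m=2$.

The number $m$ is the gap between $k$ and the highest order in $\mathcal A$. The $H^1$ loss of Yang and He is (S) with $k=1$, and their $H^2$ loss is ($\Delta$).

Let the target satisfy $\|f\|_{k,\infty}\le B/2$, and let $x_1,\dots,x_M$ be independent and uniform on $\Omega$. The lower-order labels are
$$y_{i\alpha}=D^\alpha f(x_i)+\sigma\zeta_{i\alpha},\qquad\alpha\in\mathcal A.$$
The $\zeta_{i\alpha}$ are independent of each other and of the points. They have a fixed sub-Gaussian law with mean zero and variance one.

A top-order label $z_i$ is *admissible* if it equals $\mathcal P$ applied to a polynomial of degree $k$ whose $k$-th derivatives are bounded by $B/2$. The *exact* labels $z_i=\mathcal Pf(x_i)$ are admissible. With $\|u\|_{\mathcal A}^2=\sum_{\alpha\in\mathcal A}\|D^\alpha u\|_2^2$, define
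$$\mathcal R_{\rm low}(\phi)=\frac1M\sum_i\sum_{\alpha\in\mathcal A}|D^\alpha\phi(x_i)-y_{i\alpha}|^2,\qquad
\mathcal R_S(\phi)=\mathcal R_{\rm low}(\phi)+\frac1M\sum_i|\mathcal P\phi(x_i)-z_i|^2,$$
$$\mathcal R_D(\phi)=\|\phi-f\|_{\mathcal A}^2+\|\mathcal P(\phi-f)\|_2^2 .$$
An *$\eta$-minimizer* is any $\hat\phi\in\mathcal F$ with $\mathcal R_S(\hat\phi)\le\inf_{\mathcal F}\mathcal R_S+\eta$.

The amount by which a function in the $W^{k,\infty}$ ball can fit the lower-order labels better than $f$ turns out to have the order
$$\gamma=\begin{cases}B^2\big(\sigma^2/(B^2M)\big)^{2m/(2m+d)},&d<2m,\\[2pt] \sigma B\big(\log(\sigma\sqrt M/B)/M\big)^{1/2},&d=2m,\\[2pt] \sigma BM^{-m/d},&d>2m.\end{cases}$$

### 3.2 Main results

The first theorem is deterministic. Past the threshold, the top-order derivatives at the sample points can be prescribed freely, with an arbitrarily small loss in the norm bound.

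**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$, and let $V\ge M\log^5M$. Let $x_1,\dots,x_M\in\Omega$ have mutual distances at least $M^{-3}$. Suppose that $\|g\|_{k,\infty}\le(1-\varepsilon)B$, and that $|t_{i\alpha}|\le(1-\varepsilon)B$ for $|\alpha|=k$. Then there is $\phi\in\mathcal F$ with*
$$\|\phi-g\|_{l,\infty}\le\varepsilon Bh^{k-l}\quad(0\le l<k),\qquad |D^\alpha\phi(x_i)-t_{i\alpha}|\le BM^{-3}\quad(|\alpha|=k).$$

The next theorem describes the overparameterized case.

**Theorem 3.2.** *Consider either loss. There are $c,C>0$, depending only on $d$, $k$ and the noise law, with the following property. Fix $\varepsilon>0$, and suppose that*
$$V\ge M\log^5M,\qquad M^{-m/d}\log^5M\le\sigma/B\le1.$$
*With high probability, for all admissible top-order labels and all $\eta\le c\gamma$, every $\eta$-minimizer $\hat\phi$ satisfies:*

*(a)* $\displaystyle \mathcal R_{\rm low}(\hat\phi)\le\min_{\|g\|_{k,\infty}\le B}\mathcal R_{\rm low}(g)+\varepsilon\gamma+\eta$;

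*(b)* $\mathcal R_D(\hat\phi)\ge cB^2$;

*(c)* $c\gamma^2/\sigma^2\le\|\hat\phi-f\|_{\mathcal A}^2\le C\gamma$, *and* $\|\hat\phi-f\|_{\mathcal A}^2\ge c\gamma$ *if $d<2m$.*

**Remark.** The convex problem in (a) involves neither the architecture nor the top-order labels. By (c), the values converge, but extra smoothness of $f$ does not remove the lower bounds. For the loss ($\Delta$) with $d\le3$ and fixed $\sigma,B$, the squared $L^2$ error has exact order $M^{-4/(4+d)}$.

**Remark.** There is no upper limit on the network size, and $\sigma$ and $B$ may depend on $M$. Within the stated range, relaxing the constraint increases the lower bound in (b). The tolerance $c\gamma$ has the natural order: with exact top-order labels, the loss of $f$ itself is at most $C\gamma$ above the infimum (Proposition C.3).

We now turn to the whole curve.

**Theorem 3.3.** *Fix $n>k$, $B\ge2$ and $0<\sigma\le B$, and put $s=n-k$. Let $\|f\|_{n,\infty}\le1$, let the top-order labels be exact, and let $\eta\le1/M$. With high probability, every $\eta$-minimizer $\hat\phi$ satisfies the following.*

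*(a) For either loss, $\mathcal R_D(\hat\phi)\lesssim V^{-2s/d}+V/M$.*

*(b) For the loss (S) with $d\ge2$, put $v=\max\{\frac12,\frac{d+1}{d+2s}\}<1$. If $V\ge M^v(\log M)^C$, with $C$ a sufficiently large constant, then*
$$\mathcal R_D(\hat\phi)\approx\min\{1,V/M\}.$$

Part (a) is the bound of Yang and He, extended to noisy labels by standard arguments. The new assertion is the lower bound in (b), which holds for every target and every minimizer.

**Corollary 3.4.** *In the setting of Theorem 3.3 with the loss (S), all entries of Table 1 hold. In particular, for $2\le s\le d$, the curve $M=W^{2+2s/d}$ is the boundary, on the polynomial scale, between the regions where DeNNs and WeNNs have the smaller worst-case error. The last two rows hold for both losses and all $d,s\ge1$.*

### 3.3 Proof sketch of Theorems 3.2 and 3.3

- **Top-order labels cost nothing to fit.** A correction on a tiny ball sets the $k$-th derivatives at its center and barely changes the lower derivatives. Bit extraction stores $M$ such corrections once $V$ exceeds $M$ by logarithmic factors.

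- **A minimizer must then fit the lower-order noise.** We construct a multiscale perturbation of $f$ that lowers $\mathcal R_{\rm low}$ by $c\gamma$. Every minimizer must do nearly as well.

- **This is impossible close to $f$ in $H^k$.** A multilevel estimate shows that a function with small $H^k$ error gains only a small fraction of $\gamma$.

- **Below the threshold, the same mechanism acts on about $V$ points.** Bumps of radius about $h$ gain $hV/M$ in total, without changing any top-order derivative at a sample point. We show that no network can gain that much unless its squared $H^k$ error is at least about $V/M$.

## 4 Applications for Solving Partial Differential Equations

### 4.1 The deep Ritz method

Let $u^*\ne0$ be the mean-zero solution of $-\Delta u=q$ in $\Omega$ with zero Neumann data. Assume $\|u^*\|_{2,\infty}\le1$, and fix $k=1$ and $B\ge2$. The Monte Carlo version of the energy used by Yang and He is
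$$\mathcal E_S(\phi)=\frac1M\sum_i\Big(\tfrac12|\nabla\phi(x_i)|^2-q(x_i)\phi(x_i)\Big)+\Big(\frac1M\sum_i\phi(x_i)\Big)^2 .$$
The data are exact. Let $\mathcal K$ be the set of minimizers of
$$\mathcal J(g)=-\int_\Omega qg+\Big(\int_\Omega g\Big)^2\qquad\text{over }\|g\|_{1,\infty}\le B.$$

**Theorem 4.1.** *Let $\hat\phi$ minimize $\mathcal E_S$ over $\mathcal F$ to within a tolerance that tends to zero.*

*(a) If $\log^6M\le V\le M/\log^2M$, then $\|\hat\phi-u^*\|_{H^1}\to0$ in probability.*

*(b) If $V\ge M\log^5M$, then $\operatorname{dist}_{L^\infty}(\hat\phi,\mathcal K)\to0$ in probability, and $\operatorname{dist}_{L^2}(u^*,\mathcal K)>0$.*

*For $d\le2$, the set $\mathcal K$ is $B$ times the set of mean-zero Kantorovich potentials for transporting $q_+$ to $q_-$ at $\ell^1$ cost.*

For example, take $d=1$, $q=\cos\pi x$ and $W=M^{3/4}$. The wide network converges to $\pi^{-2}\cos\pi x$. The deep network, with the same number of parameters and the same data, converges to $B(\frac12-x)$.

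### 4.2 Physics-informed neural networks

Let $-\Delta u^*=q$ in $\Omega$ and $u^*=0$ on $\partial\Omega$, with $\|u^*\|_{2,\infty}\le B/2$. Given measurements $y_i=u^*(x_i)+\sigma\zeta_i$ and arbitrary boundary points $x'_1,\dots,x'_{M'}$, consider
$$\frac1M\sum_i|\phi(x_i)-y_i|^2+\frac1M\sum_i|\Delta\phi(x_i)+q(x_i)|^2+\frac\lambda{M'}\sum_i\phi(x_i')^2 .$$

**Theorem 4.2.** *Fix $k=2$, $\lambda\ge0$ and $0<\sigma\le B$, and let $V\ge M\log^5M$. With high probability, every minimizer of this loss over $\mathcal F$, to within $1/M$, satisfies*
$$\|\Delta\hat\phi+q\|_2^2\ge cB^2,\qquad\|\hat\phi-u^*\|_2^2\le C\gamma .$$

The network therefore converges to the solution, while its residual stays bounded away from zero.

## 5 Conclusions and Future Works

Depth turns $W$ parameters into a capacity of about $W^2$. Under a Sobolev loss with noisy labels, minimization spends that capacity on the lower-order noise and damages the derivatives. Further growth of the network does not repair the damage.

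The results have three limitations.

- They concern near-global minimizers under the constraint $\|\phi\|_{k,\infty}\le B$. They do not rule out early stopping or added regularization.
- The supervised lower bounds need some label noise, whereas Yang and He used exact labels. Theorem 4.1 needs no noise.
- We have not determined the exact lower-order error for $d\ge2m$. We also have no lower bound below the threshold for the loss ($\Delta$), for $d=1$, or for $V<M^v$.

## Appendix A. Approximation Results and Proof of Theorem 3.1

Fix $r=\max\{n,k+2\}$, or $r=k+2$ when no $n$ is specified. Let $\beta$ be the cardinal B-spline of degree $r-1$, supported on $[0,r]$. For dyadic $a$, let $\mathcal S_a$ be the span on $\Omega$ of the functions $\prod_l\beta(x_l/a-\nu_l)$, $\nu\in\mathbb Z^d$. These spaces are nested and consist of $C^k$ functions.

There are linear quasi-interpolants $I_a$ with values in $\mathcal S_a$ such that the following standard facts hold (Schumaker, 2007, Chapters 4, 6 and 12).

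- **(S1)** On a mesh cell, $I_au$ depends only on $u$ within distance $Ca$. It equals $u$ on that cell if $u$ is a polynomial of degree less than $r$ on this neighborhood.
- **(S2)** $\|u-I_au\|_{l,\infty}\le Ca^{p-l}\|u\|_{p,\infty}$ for $0\le l\le\min\{p,k\}$ and $p\le r$.
- **(S3)** For $v\in\mathcal S_a$ and $l\le k$, $\|v\|_{l+1,\infty}\le Ca^{-1}\|v\|_{l,\infty}$. The coefficients of $v$ are $O(\|v\|_\infty)$. If $v$ vanishes outside $T$ cells, then only $O(T)$ coefficients are nonzero.

We use one result on bit extraction.

**Proposition A.1** (Lu et al., 2021). *For any bits $b_0,\dots,b_{(N'L')^2-1}$, there is a ReLU network of width $O(N')$ and depth $O(L')$ that maps each integer $i$ in this range to $b_i$.*

The next lemma is a Sobolev-norm analogue of the memorization result of Vardi et al. (2022).

**Lemma A.2.** *For each $\kappa$ there is $C$ with the following property. Let $v\in\mathcal S_a$ have at most $T$ nonzero coefficients, with $a\ge M^{-\kappa}$ and $\|v\|_\infty\le M^\kappa$. If $N,L\ge C\log M$ and $V\ge CT\log^4M$, then some $\phi\in\mathcal{NN}(N,L)$ satisfies $\|\phi-v\|_{k,\infty}\le M^{-\kappa}$. The same holds for a sum of two such splines with different meshes.*

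*Proof.* Put $p=r+2$, and split the indices into the classes $\nu=\nu^0+p\lambda$, with $\nu^0\in\{1-p,\dots,0\}^d$. The classes, and the two splines if there are two, are computed in parallel at a constant cost in width. So it suffices to treat one class.

Put $t_l=(x_l/a-\nu_l^0+1)/p$, and write $\{t_l\}$ for its fractional part. By the symmetry of $\beta$, the class contributes
$$c(\lfloor t\rfloor)\prod_l\beta(w_l),\qquad w_l=\tfrac r2-p\,\big|\{t_l\}-\tfrac12\big|,\tag{A.1}$$
where $c(\lambda)$ is the coefficient with index $\nu^0+p\lambda$.

*Location.* The triangle wave $w_l$ is computed exactly by $O(\log M)$ foldings at constant width. Extracting binary digits with ramps of length $1/(2p)$ has the same cost. It returns $\lfloor t_l\rfloor$ whenever $\{t_l\}\le1-1/(2p)$.

*Coefficient.* Encode $\lfloor t\rfloor$ linearly as one integer of size at most $M^C$. Round the coefficients to $O(\log M)$ bits, with enough precision to change $v$ by $o(M^{-\kappa})$ in $W^{k,\infty}$. The rounded coefficient is a step function of this integer with at most $2T+1$ steps. Store the left endpoints and the values of the steps in two tables.

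By Proposition A.1, one table entry can be read at width $O(N'\log M)$ and depth $O(L')$, provided $(N'L')^2\ge CT$. Two ReLUs compare two integers exactly. Binary search therefore finds the coefficient with $O(\log M)$ readings. The total width is $O(N'\log M)$ and the total depth is $O(L'\log M)$, which the hypotheses allow.

*Product.* The function $\beta(w)$ is a linear combination of the powers $(w-i)_+^{r-1}$, $0\le i\le r$. Thus (A.1) is a fixed linear combination of products of boundedly many available factors. For $k\ge2$, a bounded number of final layers computes these products exactly, using $4xy=(x+y)^2-(x-y)^2$.

For $k=1$, replace the square by its even piecewise linear interpolant on a mesh of size $M^{-C}$. This needs constant width and depth $O(\log M)$, and the error is $O(M^{-C})$ in $W^{1,\infty}$ (Yarotsky, 2017; Gühring et al., 2020). By evenness, the approximate product vanishes whenever a factor vanishes.

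It remains to check the accuracy on two open sets that cover $\Omega$. Where all $\{t_l\}\in(0,1-1/(2p))$, the coefficient is correct and locally constant. The other factors have Lipschitz constants polynomial in $M$, so a large $C$ gives the required accuracy. Where some $\{t_l\}\notin[1/p,1-1/p]$, we have $w_l<0$, and both (A.1) and the network vanish. ∎

**Proof of Theorem 3.1.** Scale to $B=1$, and let $\delta$ be a small dyadic constant. Constants written $C$ do not depend on $\delta$.

*Step 1: a spline that nearly preserves the norm.* Take a dyadic $a\asymp\delta h$ and put $b=\delta a$. For a probability density $\vartheta\in C_c^\infty(\Omega)$, let
$$g_b(x)=\int g\big((1-b)x+bz\big)\vartheta(z)\,dz .$$
Then $\|g_b\|_{k,\infty}\le1-\varepsilon$, $\|g_b\|_{k+1,\infty}\le C/b$ and $\|g-g_b\|_{k-1,\infty}\le Cb$. By (S2), the spline $g_1=I_{\delta b}g_b$ satisfies
$$\|g_1\|_{k,\infty}\le1-\varepsilon+C\delta,\qquad\|g-g_1\|_{k-1,\infty}\le Cb .$$
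Put $\tilde g=g_1+I_a(g-g_1)$. By (S2) and (S3), $\|I_a(g-g_1)\|_{k,\infty}\le Cb/a=C\delta$. Also $g-\tilde g=(\mathrm{Id}-I_a)(g-g_1)$. Hence
$$\|\tilde g\|_{k,\infty}\le1-\varepsilon+C\delta,\qquad\|g-\tilde g\|_{l,\infty}\le C\delta h^{k-l}\quad(l<k).$$
The spline $\tilde g$ has $O_\delta(M)$ coefficients, and $\|\tilde g\|_{k+1,\infty}=O_\delta(1/h)$.

*Step 2: the top-order derivatives.* We use a slowly varying cutoff, as in Fefferman (2010). Let $\Theta:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. Put $\chi(x)=\Theta(\delta\log|x|)$. Then $\chi$ equals one near the origin and is supported in the unit ball. It satisfies $|x|^{|\alpha|}|D^\alpha\chi(x)|\le C\delta$ for $1\le|\alpha|\le k$.

With $\varrho=M^{-k-4}$, define
$$u(x)=\sum_i\chi\Big(\frac{x-x_i}\varrho\Big)\sum_{|\alpha|=k}\big(t_{i\alpha}-D^\alpha\tilde g(x_i)\big)\frac{(x-x_i)^\alpha}{\alpha!}.$$
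The summands have disjoint supports, $\|u\|_{k-1,\infty}\le C\varrho$, and $\|u\|_{k+1,\infty}=O_\delta(1/\varrho)$. On the $i$-th ball, Leibniz's rule gives, for $|\alpha|=k$,
$$D^\alpha(\tilde g+u)=(1-\chi)D^\alpha\tilde g(x_i)+\chi\,t_{i\alpha}+O(\delta).$$
The first two terms form a convex combination, so $\|\tilde g+u\|_{k,\infty}\le1-\varepsilon+C\delta$. At $x_i$ itself the derivative is exactly $t_{i\alpha}$.

*Step 3: the network.* Take a dyadic mesh $a'$ equal to a sufficiently small $\delta$-dependent multiple of $\varrho$. By (S1)–(S3), the spline $I_{a'}u$ has the following properties:

- it is within $\delta$ of $u$ in $W^{k,\infty}$;
- it equals $u$ near each $x_i$;
- its $W^{k-1,\infty}$ norm is $O(\varrho)$;
- it has $O_\delta(M)$ nonzero coefficients.

Choose $\delta$ small in terms of $\varepsilon$, and apply Lemma A.2 to $\tilde g+I_{a'}u$ with $\kappa=k+5$. ∎

## Appendix B. Lemmas Related to Covering Numbers

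In this appendix $B$ is fixed, $V\le M\log^5M$ and $\mu=V/M$. The first lemma follows the counting method of Bartlett et al. (2019) and Yang, Yang and Xiang (2023).

**Lemma B.1.** *Fix $\kappa$. On any $M^\kappa$ points, the arrays $(D^\alpha\phi(x_i))_{i,\,|\alpha|\le k}$, for $\phi\in\mathcal F$, have an $M^{-\kappa}$-net in the maximum norm of size at most $\exp(CV\log M)$. The class $\mathcal F$ has an $M^{-\kappa}$-net in $W^{k-1,\infty}$ with the same size bound.*

*Proof.* Fix the activation of each unit, in one of at most $2^{NL}$ ways. There are $W=O(N^2L)$ parameters. By Warren's bound (Anthony and Bartlett, 1999, Chapter 8), $M^C$ polynomials of degree at most $M^C$ in these parameters have at most $\exp(C'W\log M)$ sign patterns.

Partition the parameter space layer by layer. Suppose that the one-sided activation patterns of the earlier layers are fixed at all the points. Each pre-activation in the next layer is then a polynomial in the parameters and the input, of degree at most $L^6(L+2)$. Its one-sided sign at $x_i$ is determined by the signs of its Taylor coefficients at $x_i$. In total these coefficients are at most $M^C$ polynomials in the parameters.

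After the last layer, the derivatives $D^\alpha\phi(x_i)$ are polynomials on each part. Refine once more by comparing them with a grid of spacing $M^{-\kappa}$ in $[-B,B]$. The $L+1$ refinements give at most $\exp(CWL\log M)$ parts. Choose one member of $\mathcal F$ from each part that contains one.

For the last claim, apply the first to a sufficiently fine grid of points. The derivatives of order less than $k$ are uniformly Lipschitz. ∎

**Lemma B.2** (from Haussler, 1992, Theorem 3). *Let $\mathcal H$ be a class of functions with values in $[0,b]$. Suppose that on any $2M$ points it has a $(b/M)$-net of size at most $e^{H}$. With probability at least $1-M^{-2}$, for every $g\in\mathcal H$, each of $\int g$ and $\frac1M\sum_ig(x_i)$ is at most twice the other plus $Cb(H+\log M)/M$.*

We also use the sub-Gaussian union bound, conditionally on the points. For any $\exp(CV\log M)$ functions $g$ that do not depend on the noise, with probability at least $1-M^{-2}$,
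$$|\langle\zeta_\alpha,g\rangle_M|\lesssim\sqrt\mu\,\|g\|_M\quad\text{for all of them.}\tag{B.1}$$
Here $\zeta_\alpha=(\zeta_{i\alpha})_i$. Now let $g$ range over the image of $\mathcal F$ under a fixed map that is $2$-Lipschitz from $W^{k-1,\infty}$ to the supremum norm. By Lemma B.1, on the event $\|\zeta_\alpha\|_M\le2$, the bound (B.1) extends to this whole family with $1/M$ added on the right.

## Appendix C. Proof of Theorem 3.2

Scale to $B=1$. For a function $\phi$ with error $e=\phi-f$, define the *gain*
$$G(\phi)=\mathcal R_{\rm low}(f)-\mathcal R_{\rm low}(\phi)=\sum_{\alpha\in\mathcal A}\Big(2\sigma\langle\zeta_\alpha,D^\alpha e\rangle_M-\|D^\alpha e\|_M^2\Big).$$

There are $K_j=2^{jd}$ dyadic cubes of level $j$. Let $J$ be the largest level with $K_J\le M$, and let $j_*$ be the largest level with $K_{j_*}\le(M/\sigma^2)^{d/(2m+d)}$. Put
$$\rho=2^{-j_*m},\qquad w_j=\sigma2^{-jm}\sqrt{K_j/M}.$$
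The assumptions give $cM^{1/5}\le K_{j_*}\le M/\log^2M$. Direct calculation gives
$$w_{j_*}\asymp\rho^2,\qquad w_J\asymp\sigma h^m,\qquad\gamma^2\asymp\sum_{j=j_*}^Jw_j^2 .\tag{C.1}$$
In particular, $\rho^2+\sigma h^m\le C\gamma$.

Let $\mathcal X_j$ be the space of piecewise polynomials of degree at most $m$ on the cubes of level $j$. Let $\Pi_j$ be the $L^2$ projection onto it. Then
$$\|u-\Pi_ju\|_\infty\le C2^{-jm}\|u\|_{m,\infty},\qquad\sum_{j\ge0}4^{jm}\|u-\Pi_ju\|_2^2\le C\|u\|_{H^m}^2 .\tag{C.2}$$
The first bound follows from Taylor's theorem. For the second, extend $u$ to $\mathbb R^d$ and split it at frequency $2^j$. This gives
$$\|u-\Pi_ju\|_2^2\le C\int\min\{1,2^{-j}|\xi|\}^{2m+2}|\hat u(\xi)|^2d\xi,$$
which we multiply by $4^{jm}$ and sum.

Fix a nonzero $\psi\in C_c^\infty(\Omega)$. For a cube $Q=2^{-j}(\nu+\Omega)$, put
$$\psi_Q(x)=\psi(2^jx-\nu),\qquad Z_Q=2^{-j(k-m)}\sum_i\sum_{\alpha\in\mathcal A}\zeta_{i\alpha}D^\alpha\psi_Q(x_i).$$

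**Lemma C.1.** *Fix an integer $t\ge1$. With high probability the following hold, with constants independent of $t$.*

1. *The points are $M^{-3}$-separated, and $\|\zeta_\alpha\|_M\le2$ for each $\alpha\in\mathcal A$.*
2. *$\|p\|_2\le2\|p\|_M$ for all $p\in\mathcal X_{j_*}$.*
3. *$|\langle\zeta_\alpha,p\rangle_M|\le C\sqrt{K_j/M}\,\|p\|_2$ for all $p\in\mathcal X_j$ and $j_*-t\le j\le J+t$.*
4. *At each level $j_*\le j\le J$, we have $\sum_Q|Z_Q|\ge c\sqrt{MK_j}$ and $\sum_QZ_Q^2\le CM$.*

*Proof.* Item 1 follows from a union bound over pairs and the law of large numbers.

Choose an orthonormal basis $(p_l)$ of $\mathcal X_j$ whose members are supported on single cubes and bounded by $C\sqrt{K_j}$. The empirical Gram matrix is block diagonal, with blocks of bounded size. By Bernstein's inequality, an entry differs from its mean by more than a fixed amount with probability at most $2e^{-cM/K_j}$. Since $M/K_{j_*}\ge\log^2M$, item 2 follows.

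For item 3, let $X_i=K_j^{-1/2}\zeta_{i\alpha}(p_l(x_i))_l$. These vectors are independent and centered, and their norms have bounded fourth moments. Two of them are orthogonal unless their points share a cube. Hence $|\sum_iX_i|^2$ has mean $O(M)$ and variance $O(M+M^2/K_j)$. It is therefore $O(M)$ outside an event of probability $O(1/M+1/K_j)$. Cauchy–Schwarz gives item 3. The same argument bounds $\sum_QZ_Q^2$.

Finally, $\mathbb EZ_Q^2\asymp M/K_j$ and $\mathbb EZ_Q^4\le C(M/K_j)^2$, because $K_j\le M$. Hölder's inequality gives $\mathbb E|Z_Q|\ge c\sqrt{M/K_j}$. By the Efron–Stein inequality, $\sum_Q|Z_Q|$ has variance $O(M)$. So it exceeds half its mean outside an event of probability $O(1/K_j)$.

The failure probabilities, summed over the levels, tend to zero. ∎

We work on this event. The next construction adapts the stopping argument used for lower bounds in optimal matching (Ajtai et al., 1984; Talagrand, 2014). The change of behavior at $d=2m$ is classical in least squares estimation (Birgé and Massart, 1993).

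**Proposition C.2.** *There is $g_0\in C_c^\infty(\Omega)$ with $\|g_0\|_{k,\infty}\le1/4$ and $G(f+g_0)\ge c_1\gamma$.*

*Proof.* Put $a_j=w_j/(\sum_{i=j_*}^Jw_i^2)^{1/2}$, so that $\sum a_j^2=1$. Let $A$ be a large constant. Start from $u_{j_*-1}=0$. Call a cube $Q$ of level $j$ *active* if $|\nabla^ku_{j-1}|\le A$ on $Q$, and put
$$u_j=u_{j-1}+a_jv_j,\qquad v_j=2^{-jk}\sum_{Q\text{ active}}\operatorname{sgn}(Z_Q)\psi_Q .$$
By induction, $\|\nabla^ku_j\|_\infty\le A+C$.

We claim that few cubes are inactive. The function $\nabla^kv_j$ is bounded by $C$, has Lipschitz constant $C2^j$, and has mean zero on each cube of level $j$. Thus $|\int\nabla^kv_i\cdot\nabla^kv_j|\le C2^{-|i-j|}$, and so
$$\|\nabla^ku_j\|_2^2\le C\sum_{i,i'}a_ia_{i'}2^{-|i-i'|}\le C .$$
Moreover, $\nabla^ku_{j-1}$ oscillates by at most $C$ on a cube of level $j$. Its norm therefore exceeds $A-C$ throughout an inactive cube. The fraction of inactive cubes is at most $C/(A-C)^2$.

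Fix $A$ large. Item 4 and Cauchy–Schwarz give $\sum_{Q\text{ active}}|Z_Q|\ge c\sqrt{MK_j}$. Therefore
$$\sum_{\alpha\in\mathcal A}\sigma\langle\zeta_\alpha,D^\alpha u_J\rangle_M=\sum_ja_j\frac{\sigma2^{-jm}}M\sum_{Q\text{ active}}|Z_Q|\ge c\sum_ja_jw_j\ge c\gamma .$$
Also $\|D^\alpha u_J\|_\infty\le C\rho$ for $\alpha\in\mathcal A$, and $\|u_J\|_{k,\infty}\le C$. Hence $G(f+\theta u_J)\ge c\theta\gamma-C\theta^2\rho^2$. Take $g_0=\theta u_J$ for a small constant $\theta$, and use (C.1). ∎

**Proposition C.3.** *Fix $\theta>0$. With high probability, every function $\phi$ with $\|\phi\|_{k,\infty}\le1$ has $G(\phi)\le C\gamma$. If also $G(\phi)\ge\theta\gamma$, then $\phi$ satisfies (b) and (c) of Theorem 3.2, with $c$ depending on $\theta$.*

*Proof.* Let $\alpha\in\mathcal A$ and $u=D^\alpha e$, so that $\|u\|_{m,\infty}\le2$. Item 2 and (C.2) give
$$\|u\|_2\le2\|u\|_M+C\rho .\tag{C.3}$$
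Decompose
$$u=\Pi_{j_*-t}u+\sum_{j_*-t<j\le J+t}(\Pi_j-\Pi_{j-1})u+(u-\Pi_{J+t}u).$$
Apply item 3 to the first term and to each term of the sum. Then apply Cauchy–Schwarz over $j$, using (C.1) and (C.2). Bound the last term by item 1 and its supremum norm. The result is
$$\sigma|\langle\zeta_\alpha,u\rangle_M|\le C2^{-td/2}\rho\|u\|_2+C_t\gamma\|u\|_{H^m}+C2^{-t}\gamma .$$
Insert (C.3), use Young's inequality, and sum over $\alpha$:
$$G(\phi)\le C2^{-t/2}\gamma+C_t\gamma\|e\|_{H^k}-\tfrac12\sum_{\alpha\in\mathcal A}\|D^\alpha e\|_M^2 .\tag{C.4}$$

*Upper bounds.* Taking $t=1$ gives $G(\phi)\le C\gamma$. If $G(\phi)\ge0$, it also gives $\sum_\alpha\|D^\alpha e\|_M^2\le C\gamma$. By (C.3), $\|e\|_{\mathcal A}^2\le C\gamma$.

*Part (b).* Suppose $G(\phi)\ge\theta\gamma$. Choose $t$ so that the first term of (C.4) is at most $\theta\gamma/2$. Then $\|e\|_{H^k}\ge c$, which proves (b) for the loss (S).

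For ($\Delta$), use $\|e\|_{2,\infty}\le2$ within distance $\tau$ of the boundary, and the interior elliptic estimate elsewhere:
$$\|e\|_{H^2}^2\le C\tau+C_\tau\big(\|e\|_2^2+\|\Delta e\|_2^2\big).$$
A small fixed $\tau$ gives (b).

*Lower bounds in (c).* Splitting $u$ only at level $J+t$ gives
$$\theta\gamma\le G(\phi)\le C_t\sigma\|e\|_{\mathcal A}+C2^{-t}\gamma .$$
For large fixed $t$ this yields $\|e\|_{\mathcal A}\ge c\gamma/\sigma$.

If $d<2m$, then $w_{j+1}\le2^{-1/2}w_j$ and $\gamma\asymp\rho^2$. Start the decomposition at level $j_*+t$ and end it at $J$. This is possible because $J-j_*\to\infty$. We obtain
$$\theta\gamma\le C_t\rho\|e\|_{\mathcal A}+C2^{-t/2}\gamma ,$$
so $\|e\|_{\mathcal A}^2\ge c\gamma$. ∎

**Proof of Theorem 3.2.** Let $\hat g$ minimize $\mathcal R_{\rm low}$ over the unit ball of $W^{k,\infty}$, which is compact in $C^{k-1}$. For $0<\delta<1/2$, put $g=(1-2\delta)\hat g+2\delta f$. Then $\|g\|_{k,\infty}\le1-\delta$. Convexity and Proposition C.3 give
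$$\mathcal R_{\rm low}(g)\le\mathcal R_{\rm low}(\hat g)+C\delta\gamma,\qquad\mathcal R_{\rm low}(g)\le\mathcal R_{\rm low}(f)\le C\sigma^2 .$$

Apply Theorem 3.1 to $g$, with $\delta$ in place of $\varepsilon$ and with $t_{i\alpha}$ representing the labels $z_i$. The resulting $\phi\in\mathcal F$ has top-order loss $O(M^{-6})=o(\gamma)$. Its derivatives indexed by $\mathcal A$ differ from those of $g$ by at most $\delta h^m$. Since $h^m\le\sigma$,
$$\mathcal R_{\rm low}(\phi)\le\mathcal R_{\rm low}(g)+C\delta\sigma h^m\le\mathcal R_{\rm low}(g)+C\delta\gamma .$$
Now $\mathcal R_{\rm low}(\hat\phi)\le\mathcal R_S(\hat\phi)\le\mathcal R_S(\phi)+\eta$, and a small $\delta$ proves (a).

Take $\varepsilon\le c_1/4$ and $\eta\le c_1\gamma/4$. By (a) and Proposition C.2, $G(\hat\phi)\ge c_1\gamma/2$. Proposition C.3 gives (b) and (c). ∎

## Appendix D. Proofs of Theorem 3.3 and Corollary 3.4

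We always have $\mathcal R_D\le C$. So Theorem 3.2 settles the case $V\ge M\log^5M$, and (a) is trivial when $V\le\log^6M$. Assume from now on that $V$ lies between these values.

Put $\mu=V/M$ and $T=V/\log^5M$. For $\phi\in\mathcal F$, write $e=\phi-f$ and $R=\mathcal R_D(\phi)$. Let $\widehat R$ be $R$ with the integrals replaced by sample averages. Since the top-order labels are exact, the total gain is
$$H(\phi):=\mathcal R_S(f)-\mathcal R_S(\phi)=2\sigma\sum_{\alpha\in\mathcal A}\langle\zeta_\alpha,D^\alpha e\rangle_M-\widehat R .\tag{D.1}$$
Let $f_T=I_af$ with $a^{-d}\asymp T$. Then $\|f-f_T\|_{k,\infty}\le CT^{-s/d}\lesssim V^{-s/d}$.

**Proof of (a).** By (B.1), $|H(\phi)+\widehat R|\lesssim(\mu\widehat R)^{1/2}+1/M$ uniformly on $\mathcal F$. Compare $\hat\phi$ with the network that Lemma A.2 provides for $f_T$. This gives $\widehat R\lesssim V^{-2s/d}+\mu$ at $\hat\phi$. Lemmas B.1 and B.2 give $R\lesssim\widehat R+\mu$. ∎

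For (b) we take the loss (S) and $d\ge2$. In the next two propositions, $\Lambda$ is a sufficiently large fixed power of $\log M$.

**Proposition D.1.** *With high probability,*
$$\sup_{\mathcal F}H\ge h\mu/\Lambda-\Lambda\big(V^{-2s/d}+1/M\big).$$

*Proof.* Fix $\alpha_0$ with $|\alpha_0|=k-1$, and put $h'=h/\log M$. The expected fraction of points that have another point within distance $4h'$ tends to zero. Also $\mathbb P(|\zeta_{i\alpha_0}|\ge1/2)>0$. So with high probability there is a set $I$ of $\lfloor T/\log M\rfloor$ points that have no such neighbor and satisfy $|\zeta_{i\alpha_0}|\ge1/2$.

Let $\chi$ be a fixed smooth cutoff, supported in the unit ball and equal to one near the origin. Put
$$b(x)=\theta h'\sum_{i\in I}\operatorname{sgn}(\zeta_{i\alpha_0})\,\chi\Big(\frac{x-x_i}{h'}\Big)\frac{(x-x_i)^{\alpha_0}}{\alpha_0!}.$$
Then $\|b\|_{k,\infty}\le C\theta$. At the sample points, all derivatives of $b$ of order at most $k$ vanish, except that $D^{\alpha_0}b(x_i)=\theta h'\operatorname{sgn}(\zeta_{i\alpha_0})$ for $i\in I$.

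By (S1) and (S2), $I_{a'}b$ has the same properties when $a'$ is a small dyadic multiple of $h'$. It has $O(T)$ nonzero coefficients. For a small constant $\theta$, Lemma A.2 gives a member of $\mathcal F$ within $M^{-2}$ of $f_T+I_{a'}b$ in $W^{k,\infty}$.

Insert this network in (D.1). The bumps contribute at least $|I|(\sigma\theta h'-C\theta^2h'^2)/M\gtrsim h\mu$. The function $f_T-f$ does not depend on the data, so its correlation with the noise is $\lesssim V^{-s/d}M^{-1/2}$ with high probability. All the remaining terms are therefore $\lesssim V^{-2s/d}+1/M$ in absolute value. ∎

**Proposition D.2.** *With high probability, for all $\phi\in\mathcal F$ and all dyadic $\delta\in[h,1]$,*
$$H(\phi)\le\Lambda\Big(\delta h\mu+\delta^{-d/2}h\sqrt{\mu R}+V^{-2/d}\mu+1/M\Big).$$

*Proof.* Keep the notation $K_j$ and $J$ from Appendix C, and let $E_j$ denote averaging over the cubes of level $j$. By Bernstein's inequality and a sub-Gaussian union bound, with high probability:

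- each cube of level $j\le2J+2$ contains $\lesssim\max\{1,M/K_j\}$ points;
- each cube $Q$ of level $j\le J$ satisfies $|\sum_{x_i\in Q}\zeta_{i\alpha}|\lesssim\sqrt{M/K_j}$.

*Step 1: the part of the error that the sample misses has small support.* Let $w=(\sum_{|\alpha|\le k}|D^\alpha e|^2)^{1/2}$, so that $R=\|w\|_2^2$ and $\widehat R=\|w\|_M^2$. Lemmas B.1 and B.2 give
$$\int\min\{w,t\}^2\lesssim\widehat R+t^2\mu$$
for all $\phi$ and all dyadic $t\in[1/M,M]$. Choose $t$ with $t^2\mu\asymp\widehat R+1/M$. The right side is then $\lesssim t^2\mu$, so the set $\{w>t\}$ has measure $\lesssim\mu$. Thus $w=w'+w''$, where $w'=(w-t)_+$ and $w''=\min\{w,t\}$ satisfy
$$\|w'\|_1\lesssim\sqrt{\mu R},\qquad\|w''\|_2^2\lesssim\widehat R+1/M .\tag{D.2}$$

*Step 2: scales above $h$.* Fix $\alpha\in\mathcal A$ and put $u=D^\alpha e$, so that $|u|\le w$ and $|\nabla u|\le w$. Write $u_0=E_0u$ and $u_j=E_ju-E_{j-1}u$. On the step functions of level $j\le J$, define the norm
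$$\|p\|_{(j)}=\min_{p=p'+p''}\Big(\sqrt{K_j/M}\,\|p'\|_1+\sqrt{\min\{V,K_j\}/M}\,\|p''\|_2\Big),$$
where $p'$ and $p''$ are step functions of the same level. We claim that, uniformly on $\mathcal F$,
$$|\langle\zeta_\alpha,u_j\rangle_M|\lesssim\|u_j\|_{(j)}+1/M .\tag{D.3}$$

The bound on the sums over cubes gives $|\langle\zeta_\alpha,p\rangle_M|\lesssim\sqrt{K_j/M}\,\|p\|_1$ for every step function $p$ of level $j$. This proves (D.3) when $K_j\le V$. When $K_j>V$, fix an optimal splitting of $u_j$ for each member of the $W^{k-1,\infty}$ net from Lemma B.1. Treat $p'$ as before, and treat $p''$ by (B.1), using $\|p''\|_M\lesssim\|p''\|_2$. Both sides of (D.3) are Lipschitz in the supremum norm, so the estimate extends from the net to $\mathcal F$.

The $L^1$ Poincaré inequality gives $|u_j|\le C2^{-j}E_{j-1}w$ for $j\ge1$, and $|u_0|\le E_0w$. Split $u_j$ in proportion to the averages of $w'$ and $w''$. By (D.2),
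$$\|u_j\|_{(j)}\lesssim2^{-j}\sqrt{K_j/M}\,\sqrt{\mu R}+2^{-j}\sqrt{\min\{V,K_j\}/M}\,\big(\widehat R+1/M\big)^{1/2}.$$
Since $d\ge2$, the two prefactors are at most $Ch$ and $V^{-1/d}\sqrt\mu$. Summing over $j\le J$ gives
$$|\langle\zeta_\alpha,E_Ju\rangle_M|\lesssim h\sqrt{\mu R}+V^{-1/d}\sqrt\mu\,\big(\widehat R+1/M\big)^{1/2}+1/M .\tag{D.4}$$

*Step 3: scales below $h$.* Define $J'$ by $2^{-J'}=\delta2^{-J}$. The function $u-E_{J'}u$ has supremum norm $O(\delta h)$ and $L^2$ norm $O(h\sqrt R)$. Lemmas B.1 and B.2 therefore give
$$\|u-E_{J'}u\|_M^2\lesssim h^2R+\delta^2h^2\mu .$$
Each cube of level $J'$ contains $\lesssim1$ points, so
$$\|E_{J'}u-E_Ju\|_M^2\lesssim\delta^{-d}\|E_{J'}u-E_Ju\|_2^2\lesssim\delta^{-d}h^2R .$$
By (B.1),
$$|\langle\zeta_\alpha,u-E_Ju\rangle_M|\lesssim\delta h\mu+\delta^{-d/2}h\sqrt{\mu R}+1/M .\tag{D.5}$$

Insert (D.4) and (D.5) in (D.1). By Young's inequality, the term involving $\widehat R$ is absorbed by $-\widehat R$, at a cost $\lesssim V^{-2/d}\mu+1/M$. ∎

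**Proof of (b).** Choose the exponent $C$ in the hypothesis so that
$$V^{-2s/d}+V^{-2/d}\mu+1/M\le h\mu/(10\Lambda^2).$$
The first term needs $v\ge(d+1)/(d+2s)$. The second needs $v\ge1/2$, and the third needs $v\ge1/d$. All three hold.

By Proposition D.1, every $\eta$-minimizer has $H(\hat\phi)\ge h\mu/(2\Lambda)$. Apply Proposition D.2 with a dyadic $\delta$ between $1/(20\Lambda^2)$ and $1/(10\Lambda^2)$. This gives
$$\Lambda\delta^{-d/2}h\sqrt{\mu R}\ge h\mu/(4\Lambda),$$
so $R\gtrsim\mu$. The matching upper bound is (a). ∎

**Proof of Corollary 3.4.** We have $V\approx W$ for WeNNs and $V\approx W^2$ for DeNNs. If $2\le s\le d$, then $d/(d+s)\ge v$, so Theorem 3.3(b) applies to DeNNs throughout the second row. Theorems 3.2 and 3.3 now give every entry except the lower bound for WeNNs in the first row.

For that entry, choose $j$ with $K_j\asymp V\log^2M$. The functions $c2^{-jn}\sum_Q\pm\psi_Q$ lie in the unit ball of $W^{n,\infty}$. By the Varshamov–Gilbert bound, $e^{cK_j}$ of them have mutual $H^k$ distances at least $c2^{-js}$.

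Let $\Pi$ be the $H^k$ projection onto the span of these $\psi_Q$. Integration by parts gives $\|\Pi\phi\|_{H^k}\le M^C\|\phi\|_\infty$. By Lemma B.1, $\Pi\mathcal F$ has an $o(2^{-js})$-net in $H^k$ of size $\exp(CV\log M)=o(e^{cK_j})$. One of the separated functions is therefore at distance at least $c'2^{-js}$ from $\Pi\mathcal F$, and hence from $\mathcal F$. For this target, $\mathcal R_D\gtrsim V^{-2s/d}$ on all of $\mathcal F$. ∎

## Appendix E. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** (a) Let $\mathcal E_D$ be $\mathcal E_S$ with averages replaced by integrals. By Lemma B.1, the logarithms of the covering numbers are $o(M)$. The uniform law of large numbers (Anthony and Bartlett, 1999, Chapter 17) gives $\sup_{\mathcal F}|\mathcal E_S-\mathcal E_D|\to0$ in probability. By (S2) and Lemma A.2, the $W^{1,\infty}$ distance from $u^*$ to $\mathcal F$ tends to zero. Hence
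$$\tfrac12\|\nabla(\hat\phi-u^*)\|_2^2+\Big(\int\hat\phi\Big)^2=\mathcal E_D(\hat\phi)-\mathcal E_D(u^*)\to0 .$$
Poincaré's inequality completes the proof.

(b) Let $\mathcal J_M$ be the empirical version of $\mathcal J$. The ball $\|g\|_{1,\infty}\le B$ is compact in $C(\bar\Omega)$, so $\mathcal J_M\to\mathcal J$ uniformly on it, in probability.

Fix $g\in\mathcal K$ and $\varepsilon>0$. Theorem 3.1, applied to $(1-\varepsilon)g$ with all $t_{i\alpha}=0$, gives
$$\inf_{\mathcal F}\mathcal E_S\le\min\mathcal J+C\varepsilon$$
with high probability. On the other hand, $\mathcal E_S\ge\mathcal J_M$. Thus $\mathcal J(\hat\phi)\to\min\mathcal J$ in probability, and compactness gives $\operatorname{dist}_{L^\infty}(\hat\phi,\mathcal K)\to0$.

The function $2u^*$ lies in the ball, and $\mathcal J(2u^*)=-2\|\nabla u^*\|_2^2<\mathcal J(u^*)$. So $u^*$ lies outside the compact set $\mathcal K$.

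Finally, the bounds $|\partial_lg|\le B$ say that $g$ is $B$-Lipschitz for the $\ell^1$ distance. If such a $g$ has mean zero, then $|g|\le Bd/2$, so for $d\le2$ the constraint on its values holds automatically. Since $\int q=0$, minimizing $\mathcal J$ then amounts to maximizing $\int qg$ over mean-zero $B$-Lipschitz functions. This is the Kantorovich dual problem. ∎

**Proof of Theorem 4.2.** Scale to $B=1$. The loss is ($\Delta$) with $f=u^*$ and exact top-order labels, plus a nonnegative boundary term.

The function $u^*+g_0$ from Proposition C.2 has norm at most $3/4$ and vanishes on $\partial\Omega$. Apply Theorem 3.1 to it with a small $\varepsilon$. As in Appendix C, the resulting network has gain at least $c_1\gamma-C\varepsilon\gamma$ and top-order loss $o(\gamma)$. Its boundary loss is at most $\lambda\varepsilon^2h^4=o(\gamma)$.

Since $1/M=o(\gamma)$, every minimizer has $G(\hat\phi)\ge c_1\gamma/2$. Proposition C.3 gives
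$$\|\hat\phi-u^*\|_2^2\le C\gamma,\qquad\|\hat\phi-u^*\|_2^2+\|\Delta\hat\phi+q\|_2^2\ge c .$$
The claim follows because $\gamma\to0$. ∎
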